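# ON THE SUPPORTS AND FACES OF FRITZ JOHN MULTIPLIERS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study the relation between the multipliers of the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in A,\quad g(x)\in B,$$

and the constraints that must be violated in order to lower the cost. Here $f$ is a real function on a Banach space $X$, $A\subset X$, $g$ maps $X$ into a Banach space $Y$, and $B\subset Y$ is a closed convex cone. A point of $A$ near a solution $\bar x$ is called *better* if its cost is below $f(\bar x)$.

Tagawa [18, Theorem 3.3] proved the Fritz John rule for (P) when $B$ has interior points, $A$ is locally (or locally relatively) convex at $\bar x$, and $f,g$ have continuous convex differentials at $\bar x$ in the sense of Neustadt. One line of later work varies the hypotheses and keeps the classical conclusion [2, 8, 20].

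The line closest to ours strengthens the conclusion. Following Hestenes [9], Bertsekas and Ozdaglar [3] treated finitely many smooth constraints in $R^n$. They found a multiplier and better points that violate every constraint with non-zero multiplier, the other violations being comparatively negligible. There are versions for convex programs [4], for Lipschitz data [19], and for Banach $X$ with finite dimensional $Y$ [7]. For reflexive $Y$, under a finite codimensionality condition, Liu, Lü, Zhang and Zhang [12] obtain better infeasible points. In Hilbert space, the residuals of these points have positive inner product with the multiplier. For general cones, these results do not identify the support of the multiplier or the face in which it lies.

We identify both. Assume that $A$ is locally convex at $\bar x$, that $B$ has interior points, and that Tagawa's differentiability hypotheses hold. Leave aside the trivial case in which $(1,0)$ is a multiplier. Then a multiplier $(\eta,\bar y^*)$ and better points $x_k\to\bar x$ can be chosen in each of the following ways.

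1. Let $B$ be determined by a weak\* compact metrizable set $T$ of normalized functionals, as is possible whenever $Y$ is separable. Let each $t\circ g$, $t\in T$, be lower semicontinuous. Then $\bar y^*$ is the barycenter of a measure on $T$ whose **support is the Hausdorff limit of the sets of constraints violated at $x_k$** (Theorem 4.1).
2. Let $Y$ be a separable Hilbert space, $g$ continuous, and the face function of a base of the polar cone lower semicontinuous. Then the **closure of the face generated by $\bar y^*$ is the limit of the faces generated by the residuals** of $g(x_k)$ (Theorem 4.2).
3. For a continuous matrix inequality, the **rank of $\bar y^*$ is the number of violated eigenvalues** of $g(x_k)$, and its range is the limit of the violated eigenspaces (Corollary 4.1).

In each case $\eta>0$ whenever some multiplier has $\eta>0$.

The difficulty is that a weak limit of measures may lose much of the limit of their supports, so an ordinary penalty or discretization argument is not enough. Section 2 prepares a class of measures for which this loss is controlled. Section 3 contains the main result, Theorem 3.1, which includes Tagawa's theorem with no added hypothesis. Section 4 derives the three statements above. Section 5 shows that metrizability in statement 1 is necessary when $Y$ is weakly compactly generated, and that the condition on faces in statement 2 is necessary when $B$ is semialgebraic. Unlike [3, 7, 19], we do not treat arbitrary closed sets $A$.

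## 2. Notations and preliminaries.

All spaces are real. We write $B^-=\{y^*\in Y^*\mid y^*\le 0\text{ on }B\}$ and $H=g^{-1}(B)$.

**DEFINITION 2.1** ([18]). For $\bar x\in A$, let $P(A,\bar x)$ be the intersection, over all neighborhoods $N$ of $\bar x$, of the closed convex cones generated by $(A\cap N)-\bar x$. The set $A$ is *locally convex* at $\bar x$ if $A\cap N$ is convex for some convex neighborhood $N$. It is *locally relatively convex* with respect to $H$ if $\operatorname{co}(A)\cap H\cap N=A\cap H\cap N$ for some neighborhood $N$.

**DEFINITION 2.2.** The *Neustadt differential* of $g$ at $\bar x$ is
$$g_{\bar x}(v)=\lim_{s\downarrow0,\ v'\to v}\frac{g(\bar x+sv')-g(\bar x)}{s},$$
provided that the limit exists for every $v\in X$. A map $G:X\to Y$ is *$B$-convex* if $G(\alpha v+(1-\alpha)w)-\alpha G(v)-(1-\alpha)G(w)\in B$ for all $v,w\in X$ and $0\le\alpha\le1$.

The differential is positively homogeneous. If it is continuous, a subsequence argument shows that the difference quotients converge to it uniformly on compact sets.

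**DEFINITION 2.3.** A *description* of $B$ consists of a compact metric space $T$ and a continuous function $(t,y)\mapsto\sigma_t(y)$ on $T\times Y$, sublinear in $y$, such that
$$B=\{y\mid \sigma_t(y)\le0\text{ for all }t\in T\}.$$

By compactness of $T$, the $\sigma_t$ have a common Lipschitz constant. Sublinearity gives
$$\sigma_t(y+b)\le\sigma_t(y)\qquad(y\in Y,\ b\in B).\tag{2.1}$$

We denote closed balls in $T$ by $T[t,r]$. Convergence of non-empty subsets of $T$ is meant in the Hausdorff distance. The non-empty closed subsets of $T$ form a compact metric space, and so do the Borel probability measures on $T$ under weak convergence. If $\nu_n\to\nu$, then $\nu(K)\ge\limsup\nu_n(K)$ for closed $K$.

A set-valued map $V$ is *lower semicontinuous* if $\{x\mid V(x)\cap O\ne\emptyset\}$ is open for each open $O$. A *chain* is a family of sets totally ordered by inclusion.

The first lemma is in the spirit of McCord's passage from a finite ordered set to its complex of chains [14].

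**LEMMA 2.1.** *Let open sets $U_1,\dots,U_m$ cover a compact metric space $C$. Put $J(v)=\{j\mid v\in U_j\}$, and let $\delta>0$. To each $v\in C$ one can assign a non-empty chain $\mathcal C(v)$ of non-empty subsets of $\{1,\dots,m\}$ so that*

(i) *$\{v\mid J\in\mathcal C(v)\}$ is closed for every $J$;*

(ii) *each $J\in\mathcal C(v)$ equals $J(v')$ for some $v'$ within distance $\delta$ of $v$.*

PROOF. Choose continuous $u_j\ge0$ with $U_j=\{u_j>0\}$, and put $e_1=\min_C\max_j u_j>0$. Suppose that $e_k$ has been chosen. For $|J|=k$ and $e\ge0$, set
$$Z_J(e)=\{v\mid u_j(v)\ge e_k\ (j\in J),\quad u_j(v)\le e\ (j\notin J)\}.$$
These compact sets decrease to $Z_J(0)$ as $e\downarrow0$. Hence there is $e_{k+1}\in(0,e_k)$ such that, for every $J$ with $|J|=k$, the set $Z_J(e_{k+1})$ lies in the open $\delta$-neighborhood of $Z_J(0)$. In particular, it is empty if $Z_J(0)$ is empty.

Define $\mathcal C(v)=\{J\ne\emptyset\mid v\in Z_J(e_{|J|+1})\}$. Property (i) is clear, and (ii) holds because $J(v')=J$ on $Z_J(0)$. Each $J\in\mathcal C(v)$ equals $\{j\mid u_j(v)\ge e_{|J|}\}$, so $\mathcal C(v)$ is a chain.

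Finally, let $k$ be the largest integer such that at least $k$ of the numbers $u_j(v)$ are $\ge e_k$. The integer $1$ has this property. By maximality, the indices of the $k$ largest of these numbers form a member of $\mathcal C(v)$. ∎

**DEFINITION 2.4.** Let $a=(a_l)_{l\ge1}$ be a sequence of positive numbers. A probability measure $\rho$ is *$a$-spread on* a closed set $K\subset T$ if $\rho(K)=1$ and $\rho(T[t,2^{-l}])\ge a_l$ for all $t\in K$ and all $l$.

**LEMMA 2.2.** *There is a sequence $a$, depending only on $T$, such that every non-empty finite $K\subset T$ carries an $a$-spread measure.*

PROOF. Partition $T$ into finitely many sets of diameter at most $2^{-l}$, say $n_l$ of them. Pick a point of $K$ in each part that meets $K$, and let $\mu_l$ be the uniform probability on the points picked. Then $\sum_l2^{-l}\mu_l$ is $a$-spread on $K$, with $a_l=2^{-l}/n_l$. ∎

**LEMMA 2.3.** *Fix $a$. Let $\nu_n=\sum_i\pi_{ni}\rho_{ni}$ be finite convex combinations in which $\rho_{ni}$ is $a$-spread on $K_{ni}$ and $K_{n1}\supset K_{n2}\supset\cdots$. If $\nu_n\to\nu$, then there are $n_k\to\infty$ and indices $i_k$ with*
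$$K_{n_ki_k}\to\operatorname{supp}\nu .$$

PROOF. Fix $\tau\in(0,1)$. Let $i(n)$ be the least $i$ with $\pi_{n1}+\dots+\pi_{ni}\ge\tau$, and put $L_n=K_{n,i(n)}$. The sets with index $\ge i(n)$ lie in $L_n$, and those with index $\le i(n)$ contain it. Therefore
$$\nu_n(L_n)\ge1-\tau,\qquad \nu_n(T[t,2^{-l}])\ge\tau a_l\quad(t\in L_n).$$

Let $L^\tau$ be the limit of a subsequence of $(L_n)$. The first inequality, applied to closed neighborhoods of $L^\tau$, gives $\nu(L^\tau)\ge1-\tau$. The second gives $\nu(T[t,2^{1-l}])\ge\tau a_l$ for $t\in L^\tau$ and all $l$. Thus $L^\tau\subset\operatorname{supp}\nu$.

Given $r>0$, cover $\operatorname{supp}\nu$ by finitely many balls of radius $r$ centered in it. If $\tau$ is smaller than the measure of each ball, then each ball meets $L^\tau$. Hence $L^\tau\to\operatorname{supp}\nu$ as $\tau\downarrow0$, and a diagonal choice finishes the proof. ∎

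We use three classical results.

- **Kakutani [10].** A correspondence from a non-empty finite dimensional compact convex set to itself, with closed graph and non-empty convex values, has a fixed point.
- **Mazur and Orlicz [13].** If $S$ is sublinear on $Y$ and $E\subset Y$ is non-empty and convex, there is a linear $y^*\le S$ with $\inf_Ey^*=\inf_ES$.
- **The Kuhn–Tucker theorem with one constraint.** Let $p,F$ be finite convex functions on a convex set, with $F<-1$ somewhere. If $p\ge c$ wherever $F\le-1$, then $p+\eta(F+1)\ge c$ on the whole set for some $\eta\ge0$.

## 3. A multiplier rule in a Banach space.

Let $\bar x$ be a local solution of (P), and write $P=P(A,\bar x)$. We assume the following.

**(a)** $A$ is locally convex at $\bar x$.

**(b)** The Neustadt differentials $F=f_{\bar x}$ and $G=g_{\bar x}$ exist and are continuous, $F$ is convex, and $G$ is $B$-convex.

**(c)** $F(v)<0$ for some $v\in P$.

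A *multiplier* is a pair $(\eta,y^*)\in R\times Y^*$ with
$$\eta\ge0,\qquad y^*\in B^-,\qquad y^*(g(\bar x))=0,\qquad \eta F(v)+y^*(G(v))\ge0\quad(v\in P).$$
Condition (c) says only that $(1,0)$ is not a multiplier.

Fix an open ball $N$ about $\bar x$ such that $A\cap N$ is convex and $\bar x$ minimizes $f$ on $A\cap N\cap H$. Let $\mathcal R$ be the convex cone generated by $(A\cap N)-\bar x$, so that $P=\overline{\mathcal R}$. The set of better points
$$W=\{x\in A\cap N\mid f(x)<f(\bar x)\}$$
is non-empty by (c), and it is disjoint from $H$. Given a description of $B$, we put
$$d(x)=\max_{t\in T}\sigma_t(g(x)).$$
This function is positive on $W$.

**DEFINITION 3.1.** A *violation map with constant* $\gamma\in(0,1]$ is a lower semicontinuous map $V$ from $W$ to the non-empty subsets of $T$ such that, for some $M\ge0$ and all $x\in W$,
$$\sup_{t\in V(x)}\sigma_t(g(x))\ge\gamma\,d(x),\qquad \inf_{t\in V(x)}\sigma_t(g(x))\ge-M\,d(x).\tag{3.1}$$

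**THEOREM 3.1.** *Assume* (a)–(c). *Let $(T,\sigma)$ be a description of $B$, let $V$ be a violation map with constant $\gamma$, and let $0<\beta<\gamma$. Then there are a multiplier $(\eta,\bar y^*)$, a probability measure $\nu$ on $T$, and points $x_k\in W$ with $x_k\to\bar x$, such that*
$$\bar y^*(y)\le\int_T\sigma_t(y)\,d\nu(t)\quad\text{for all }y\in Y,\tag{3.2}$$
$$V(x_k)\to\operatorname{supp}\nu,\tag{3.3}$$
$$\beta\,\limsup_{k\to\infty}\frac{d(x_k)}{f(\bar x)-f(x_k)}\le\eta,\tag{3.4}$$
$$\eta\ge\beta\eta_0\quad\text{for every multiplier }(\eta_0,y_0^*)\text{ with }y_0^*\le\max_{t\in T}\sigma_t .\tag{3.5}$$
*If the $\sigma_t$ are linear, equality holds in* (3.2). *If some $b_0$ satisfies $\sigma_t(b_0)<0$ for all $t$, then $\bar y^*\neq0$.*

The use of a fixed point theorem with differentiability at only one point goes back at least to Halkin [8]. Attaching a weight vector to each set of indices is a device of Shapley [17]. The estimates (3.4) and (3.5) are modelled on the sensitivity properties in [4].

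PROOF. Put $\bar y=g(\bar x)$ and $D=\{v\in\mathcal R\mid F(v)\le-1\}$. The set $D$ is convex, and it is non-empty by (b) and (c). Fix $v_0\in D$. For $\lambda\ge0$, set
$$q_\lambda(t,v)=\sigma_t(\lambda\bar y+G(v)).$$
This function is continuous. By (2.1), it is convex in $v$ and non-increasing in $\lambda$. Fix $\theta\in(0,1)$ with
$$\theta\gamma-(1-\theta)M\ge\beta .$$

*Step 1. A finite model.* Let $C$ be a convex polytope with $v_0\in C\subset D$, and let $0<\varepsilon<1$. Choose $s\in(0,\varepsilon)$, and write $x(v)=\bar x+sv$ and $q=q_{1/s}$. If $s$ is small enough, then for all $v\in C$ and $t\in T$,
$$x(v)\in A\cap N,\qquad \|x(v)-\bar x\|\le\varepsilon,\qquad f(\bar x)-f(x(v))\ge(1-\varepsilon)s,\tag{3.6}$$
$$\bigl|s^{-1}\sigma_t(g(x(v)))-q(t,v)\bigr|\le\varepsilon .$$
Indeed, the inclusion holds at the vertices of $C$ for small $s$ and extends by convexity. The estimates follow from uniform convergence of the difference quotients on $C$. In particular, $x(v)\in W$.

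By uniform continuity of $q$ on $T\times C$, there is $\delta\in(0,\varepsilon)$ such that, for $v,v'\in C$,
$$\bigl|s^{-1}\sigma_{t'}(g(x(v')))-q(t,v)\bigr|\le2\varepsilon
\quad\text{if }\operatorname{dist}(t,t')\le\delta,\ \|v-v'\|\le\delta.\tag{3.7}$$

Cover $T$ by open balls $O_1,\dots,O_m$ of radius $\delta$, with centers $t_1,\dots,t_m$. The sets
$$U_j=\{v\in C\mid V(x(v))\cap O_j\ne\emptyset\}$$
form an open cover of $C$. Let $\mathcal C(v)$ be the chains given by Lemma 2.1, and put
$$K_J=\{t_j\mid j\in J\},\qquad \phi(v)=\max_{t\in T}q(t,v).$$

Let $v\in C$ and $J\in\mathcal C(v)$. Take $v'$ as in Lemma 2.1(ii), and call $x'=x(v')$ a *witness* for $(v,J)$. The balls that meet $V(x')$ are exactly the $O_j$ with $j\in J$. Hence
$$\text{the Hausdorff distance between }V(x')\text{ and }K_J\text{ is at most }\delta.\tag{3.8}$$
From (3.7) we have
$$|s^{-1}d(x')-\phi(v)|\le2\varepsilon.\tag{3.9}$$
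From (3.1), (3.7) and (3.8) we have
$$\max_{j\in J}q(t_j,v)\ge\gamma s^{-1}d(x')-2\varepsilon,\qquad
\min_{j\in J}q(t_j,v)\ge-Ms^{-1}d(x')-2\varepsilon.\tag{3.10}$$

*Step 2. A fixed point.* For each non-empty $J\subset\{1,\dots,m\}$, let $\rho_J$ be the $a$-spread measure on $K_J$ given by Lemma 2.2. For $j\in J$, put
$$\rho_{J,j}=\theta\,\delta_{t_j}+(1-\theta)\rho_J,$$
where $\delta_{t_j}$ is the unit mass at $t_j$. This measure is $(1-\theta)a$-spread on $K_J$. The sequence $(1-\theta)a$ does not depend on $C$ or $\varepsilon$.

Let $I(v)$ be the set of pairs $(J,j)$ such that $J\in\mathcal C(v)$ and $j$ maximizes $q(t_j,v)$ over $J$. It is non-empty, and $\{v\mid(J,j)\in I(v)\}$ is closed for each pair. By (3.9), (3.10) and $\beta<1$,
$$\int q(t,v)\,d\rho_{J,j}(t)\ge\beta s^{-1}d(x')-2\varepsilon\ge\beta\phi(v)-4\varepsilon
\qquad((J,j)\in I(v)).\tag{3.11}$$

Let $\Delta$ be the simplex of probability vectors indexed by all pairs $(J,j)$ with $j\in J$. For $\pi\in\Delta$, put $\nu^\pi=\sum\pi_{J,j}\rho_{J,j}$. Consider the correspondence on $C\times\Delta$ given by
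$$(v,\pi)\ \longmapsto\ \Bigl(\operatorname*{argmin}_{w\in C}\int q(t,w)\,d\nu^\pi(t)\Bigr)\times\{\pi'\in\Delta\mid\pi'\text{ is carried by }I(v)\}.$$
It has closed graph and non-empty convex values, so it has a fixed point $(v,\pi)$.

Write $\alpha=(C,\varepsilon)$, $\nu_\alpha=\nu^\pi$ and $c_\alpha=\phi(v)$. The fixed point property, (3.11), and the monotonicity of $q_\lambda$ give
$$\int q_\lambda(t,w)\,d\nu_\alpha(t)\ge\beta c_\alpha-4\varepsilon
\qquad(w\in C,\ 0\le\lambda\le1/\varepsilon).\tag{3.12}$$

The measure $\nu_\alpha$ is a convex combination of spread measures on the chain $\{K_J\mid J\in\mathcal C(v)\}$. By (3.6) and (3.9), the witness $x'$ of each member of this chain satisfies
$$\|x'-\bar x\|\le\varepsilon,\qquad 0<\frac{d(x')}{f(\bar x)-f(x')}\le\frac{c_\alpha+2\varepsilon}{1-\varepsilon}.\tag{3.13}$$
Also, if $(\eta_0,y_0^*)$ is as in (3.5), then
$$c_\alpha\ge y_0^*(s^{-1}\bar y+G(v))=y_0^*(G(v))\ge-\eta_0F(v)\ge\eta_0.\tag{3.14}$$

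*Step 3. Passage to the limit.* Direct the pairs $\alpha$ by increasing $C$ and decreasing $\varepsilon$. The numbers $c_\alpha$ exceed $-2\varepsilon$ by (3.13). They are bounded above by (3.12) with $w=v_0$ and $\lambda=0$. Along a subnet, therefore, $\nu_\alpha\to\nu$ and $c_\alpha\to c\ge0$. From (3.12),
$$\int q_\lambda(t,w)\,d\nu(t)\ge\beta c\qquad(w\in D,\ \lambda\ge0).\tag{3.15}$$

Since weak convergence on $T$ is metrizable, we can choose a sequence $\alpha_n=(C_n,\varepsilon_n)$ with $\varepsilon_n\to0$, $\nu_{\alpha_n}\to\nu$ and $c_{\alpha_n}\to c$. By Lemma 2.3, along a subsequence, suitable members of the corresponding chains converge to $\operatorname{supp}\nu$. Let $x_k$ be their witnesses. Then (3.8) gives (3.3), and (3.13) gives
$$x_k\to\bar x,\qquad\limsup_k\frac{d(x_k)}{f(\bar x)-f(x_k)}\le c.\tag{3.16}$$

*Step 4. The multiplier.* The functional $S(y)=\int\sigma_t(y)\,d\nu(t)$ is continuous, sublinear, and non-positive on $B$. The set
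$$E=\{\lambda\bar y+G(w)-b\mid\lambda\ge0,\ w\in D,\ b\in B\}$$
is convex because $G$ is $B$-convex. By (2.1) and (3.15), $S\ge\beta c$ on $E$.

The Mazur–Orlicz theorem gives a linear $\bar y^*\le S$ with $\bar y^*\ge\beta c$ on $E$. Thus $\bar y^*$ is continuous, belongs to $B^-$, and satisfies (3.2). Letting $\lambda\to\infty$ gives $\bar y^*(\bar y)\ge0$, and hence $\bar y^*(\bar y)=0$.

The function $p=\bar y^*\circ G$ is sublinear, and $p\ge\beta c$ on $D$. Since $F(2v_0)<-1$, there is $\eta\ge0$ with
$$p(v)+\eta(F(v)+1)\ge\beta c\qquad(v\in\mathcal R).$$
Homogeneity gives $p+\eta F\ge0$ on $\mathcal R$, and continuity extends this to $P$. So $(\eta,\bar y^*)$ is a multiplier.

Taking $v=0$ gives $\eta\ge\beta c$. Now (3.4) follows from (3.16), and (3.5) follows from (3.14). The last two assertions of the theorem are immediate from (3.2). ∎

**COROLLARY 3.1** (Tagawa [18, Theorem 3.3]). *Let $\bar x$ solve* (P), *and assume* (b) *and $\operatorname{int}B\neq\emptyset$. If $A$ is locally convex at $\bar x$, or locally relatively convex with respect to $H$ there, then a non-zero multiplier exists.*

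PROOF. In the second case, $\bar x$ is also a local solution when $A$ is replaced by $\operatorname{co}(A)$, and $P(A,\bar x)\subset P(\operatorname{co}(A),\bar x)$. So we may assume (a). If (c) fails, take $(1,0)$.

Otherwise $W\ne\emptyset$, so $B\ne Y$. For $b_0\in\operatorname{int}B$, the single functional $\sigma(y)=\inf\{r\mid y+rb_0\in B\}$ describes $B$, and $\sigma(b_0)=-1$. Let $T$ be one point and $V\equiv T$. This is a violation map whether or not $g$ is continuous, so Theorem 3.1 applies. ∎

The same replacement of $A$ by $\operatorname{co}(A)$ carries all our positive results over to the locally relatively convex case. The better points, and the hypotheses concerning them, then refer to $\operatorname{co}(A)$.

## 4. Applications to semi-infinite and conic programming.

In this section $B\ne Y$ and $b_0\in\operatorname{int}B$. The set
$$Q=\{q\in B^-\mid q(b_0)=-1\}$$
is a weak\* compact convex base of $B^-$. It is metrizable if $Y$ is separable. We say that a weak\* closed set $T\subset Q$ *determines* $B$ if $B=\{y\mid t(y)\le0\text{ for all }t\in T\}$. The base $Q$ itself and the closure of its extreme points are examples.

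For such a $T$ and any $y$, we have $y+(\max_{t\in T}t(y))b_0\in B$. Hence every $q\in Q$ satisfies $q(y)\le\max_{t\in T}t(y)$.

Under (c), a multiplier with $\eta_0>0$ has $y_0^*\ne0$, so it can be scaled to have $y_0^*\in Q$. Consequently, whenever Theorem 3.1 is applied with $\sigma_t(y)=t(y)$, (3.5) shows that
$$\eta>0\quad\text{if any multiplier has a positive first component.}\tag{4.1}$$

**THEOREM 4.1.** *Assume* (a)–(c). *Let $T\subset Q$ be metrizable and determine $B$. Suppose that $t\circ g$ is lower semicontinuous on $A\cap N$ for each $t\in T$. Then there are a probability measure $\nu$ on $T$, a multiplier $(\eta,\bar y^*)$ satisfying* (4.1), *and better points $x_k\to\bar x$, such that*
$$\bar y^*=\int_Tt\,d\nu(t),\qquad \{t\in T\mid t(g(x_k))>0\}\to\operatorname{supp}\nu .$$
*For any prescribed $\beta\in(0,1)$, the estimates* (3.4) *and* (3.5) *can be obtained as well.*

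PROOF. Put $\sigma_t(y)=t(y)$ and $V(x)=\{t\mid t(g(x))>0\}$. For an open set $O\subset T$,
$$\{x\in W\mid V(x)\cap O\ne\emptyset\}=\bigcup_{t\in O}\{x\in W\mid t(g(x))>0\},$$
which is open in $W$. Condition (3.1) holds with $\gamma=1$ and $M=0$. Apply Theorem 3.1. ∎

For semi-infinite programs and state constraints, take $Y=C(\Omega)$ with $\Omega$ compact metric. Let $B$ be the cone of non-positive functions, $b_0=-1$, and $T$ the set of unit masses. The multiplier is then the measure $\nu$ itself, and
$$\{\omega\in\Omega\mid g(x_k)(\omega)>0\}\to\operatorname{supp}\nu.$$

**REMARK.** Finitely many equations $h(x)=0$ may be added, if $h$ is continuous on $A\cap N$ and has a continuous linear Neustadt differential. Use the cone $B\times\{0\}$, and adjoin to $T$ two isolated points representing $\pm h_i$ for each equation. For large $k$, an isolated point lies in $\operatorname{supp}\nu$ exactly when it lies in $V(x_k)$. So at most one point of each pair has positive mass. The multiplier is therefore non-zero, although the new cone has empty interior.

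We turn to faces. Let $Y$ be a separable Hilbert space, identified with its dual, and give $Q$ the weak topology. The smallest face of $Q$ containing $q\in Q$ is
$$\Phi(q)=\{p\in Q\mid q=\lambda p+(1-\lambda)p'\text{ for some }p'\in Q,\ 0<\lambda\le1\}.$$
Semicontinuity of this *face function* was studied by Klee and Martin [11]; see also Papadopoulou [15].

Let $r(y)$ be the projection of $y$ onto $B^-$. By Moreau's decomposition, $y-r(y)$ lies in $B$ and is orthogonal to $r(y)$. For $y\notin B$, define the *normalized residual*
$$\hat r(y)=r(y)/|\langle r(y),b_0\rangle|\in Q.$$

**THEOREM 4.2.** *Assume* (a)–(c). *Let $Y$ be a separable Hilbert space, let $g$ be continuous on $A\cap N$, and let $\Phi$ be lower semicontinuous on $Q$. Then there are a multiplier $(\eta,\bar y^*)$, with $\bar y^*\in Q$ and satisfying* (4.1), *and better points $x_k\to\bar x$, such that*
$$\Phi(\hat r(g(x_k)))\to\overline{\Phi(\bar y^*)} .$$

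PROOF. Take $T=Q$, $\sigma_t(y)=\langle t,y\rangle$ and $V(x)=\Phi(\hat r(g(x)))$. The map $V$ is lower semicontinuous because $\hat r\circ g$ is continuous on $W$.

To check (3.1), let $y=g(x)$, $r=r(y)$ and $\Lambda=\max_Q\|q\|$. Since $y-r\in B$,
$$d(x)\le\Lambda\|r\|,\qquad
d(x)\ge\langle\hat r(y),y\rangle=\frac{\|r\|^2}{|\langle r,b_0\rangle|}\ge\frac{\|r\|}{\|b_0\|}.$$
The functional $\langle\cdot,y-r\rangle$ is non-positive on $Q$ and vanishes at $\hat r(y)$. Hence it vanishes on $V(x)$. Thus, for $p\in V(x)$,
$$\langle p,y\rangle=\langle p,r\rangle\ge-\Lambda\|r\|.$$
So (3.1) holds with $M=\Lambda\|b_0\|\ge1$ and $\gamma=1/M$.

Apply Theorem 3.1, and put $K=\operatorname{supp}\nu=\lim V(x_k)$. The closed set $K$ is convex, being a limit of convex sets. It therefore contains the barycenter $\bar y^*$ of $\nu$. Choose $q_k\in V(x_k)$ with $q_k\to\bar y^*$. Since $V(x_k)$ is a face, $\Phi(q_k)\subset V(x_k)$. Lower semicontinuity now gives $\Phi(\bar y^*)\subset K$.

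Conversely, let $O$ be a closed convex neighborhood in $Q$ of a point of $K$. Then $\nu(O)>0$, and the barycenter of the normalized restriction of $\nu$ to $O$ lies in $O\cap\Phi(\bar y^*)$. Hence $K\subset\overline{\Phi(\bar y^*)}$. ∎

For a symmetric matrix $y$, let $E_+(y)$ be the span of its eigenvectors with positive eigenvalues.

**COROLLARY 4.1.** *Let $Y$ be the space of symmetric $n\times n$ matrices and $B$ the negative semidefinite cone. Assume* (a)–(c), *and let $g$ be continuous on $A\cap N$. Then there are a multiplier $(\eta,\bar y^*)$, with $\bar y^*\ne0$ and satisfying* (4.1), *and better points $x_k\to\bar x$, such that*
$$\dim E_+(g(x_k))=\operatorname{rank}\bar y^*\quad\text{for all }k,\qquad
E_+(g(x_k))\to\operatorname{ran}\bar y^*$$
*in the Grassmannian.*

PROOF. Use the trace inner product and $b_0=-I$. Then $Q$ consists of the positive semidefinite matrices of trace one, and
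$$\Phi(q)=\{p\in Q\mid\operatorname{ran}p\subset\operatorname{ran}q\},\qquad\operatorname{ran}\hat r(y)=E_+(y).$$

Let $q_k\to q$, where $q$ has rank $l$. For large $k$, let $\Pi_k$ be the spectral projection of $q_k$ for its $l$ largest eigenvalues. Its range lies in $\operatorname{ran}q_k$, and $\Pi_k$ tends to the projection onto $\operatorname{ran}q$. For $p\in\Phi(q)$, the matrices $\Pi_kp\Pi_k/\operatorname{tr}(\Pi_kp\Pi_k)$ lie in $\Phi(q_k)$ and tend to $p$. So $\Phi$ is lower semicontinuous.

Apply Theorem 4.2. Pass to a subsequence on which $E_+(g(x_k))$ has constant dimension and converges to a subspace $L$. The corresponding faces tend to $\{p\in Q\mid\operatorname{ran}p\subset L\}$. This set must be $\Phi(\bar y^*)$, so $L=\operatorname{ran}\bar y^*$. ∎

For instance, if $g(x)$ has at most $l$ positive eigenvalues at every better point, then some non-zero multiplier has rank at most $l$. If, in addition, every non-zero multiplier with $\eta=0$ has rank greater than $l$, then a multiplier with $\eta>0$ exists.

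## 5. On the necessity of the hypotheses.

We keep the notation of Section 4.

**PROPOSITION 5.1.** *Let $Y$ be weakly compactly generated (for example, reflexive), and let $T\subset Q$ determine $B$. If $T$ is not metrizable, there is a program satisfying* (a)–(c), *with polynomial data, in which every better point violates all of $T$, while no Radon probability measure has support $T$. Thus, for such $Y$, the conclusion of Theorem 4.1 holds for all programs satisfying its other hypotheses if and only if $T$ is metrizable.*

PROOF. Let $X=A=R$, $f(x)=-x$ and $g(x)=-x^2b_0$. Since $t(g(x))=x^2$ for all $t\in T$, the origin is the only feasible point, and every better point violates all of $T$.

If a Radon probability measure had support $T$, every disjoint family of non-empty open subsets of $T$ would be countable. Now $T$ is homeomorphic to a weakly compact subset of a Banach space (Amir and Lindenstrauss [1]). Such a compact space with this countability property is metrizable (Rosenthal [16]), a contradiction. ∎

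**PROPOSITION 5.2.** *Let $Y=R^m$, and let $B\neq Y$ be semialgebraic with non-empty interior. The conclusion of Theorem 4.2 holds for all programs satisfying* (a)–(c) *with continuous $g$ if and only if $\Phi$ is lower semicontinuous.*

PROOF. Sufficiency is Theorem 4.2. Suppose that $\Phi$ is not lower semicontinuous. Then there are $q\in Q$, $p\in\Phi(q)$ and $\delta>0$ such that $q$ lies in the closure of
$$Z=\{q'\in Q\mid\operatorname{dist}(p,\Phi(q'))\ge\delta\}.$$
The set $Z$ is semialgebraic by the Tarski–Seidenberg theorem. The curve selection lemma [5] gives a continuous $\zeta:[0,1]\to Q$ with $\zeta(0)=q$ and $\zeta(s)\in Z$ for $s>0$. Put
$$X=A=R,\qquad f(x)=-x,\qquad g(x)=x^2\zeta(\min\{|x|,1\}).$$

For $x\ne0$, the vector $g(x)$ is a non-zero element of $B^-$. So the origin is the only feasible point, and (a)–(c) hold with $G=0$. For $0<x\le1$ we have $\hat r(g(x))=\zeta(x)$.

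Any limit of the sets $\Phi(\zeta(x_k))$, with $x_k\downarrow0$, contains $q$ but not $p$. It is therefore not a face of $Q$. Since faces of $Q$ are closed in finite dimension, the conclusion of Theorem 4.2 fails. ∎

The condition fails, for example, when $Q$ is affinely equivalent to the convex hull of the unit circle in the plane $x_3=0$ and the two points $(1,0,\pm1)$.

**EXAMPLE 1.** Convergence in Theorem 4.1 cannot be replaced by equality, even for linear data. Let $X=A=R^2$ and $\Omega=[-1,1]$, and put
$$f(x)=-x_1,\qquad g(x)(\omega)=\omega x_1-\omega^2x_2 .$$
The constraint $g(x)\le0$ forces $x_1=0$, so the origin is optimal. The only normalized multiplier is $\eta=0$ with the unit mass at $\omega=0$. The constraint with index $0$ is never violated, so the requirement in [3] that constraints with non-zero multiplier be violated cannot be met. However, the better points $(k^{-2},k^{-1})$ violate exactly the interval $(0,1/k)$, which tends to $\{0\}$.

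**EXAMPLE 2.** Lower semicontinuity cannot be omitted; compare Fernández [6]. Let $X=A=Y=R^2$, $B=R^2_-$ and $f(x)=-x_1$. Let $g=(h,-h)$, where
$$h(x)=x_2\quad(x_2\ne0),\qquad h(x_1,0)=x_1^2 .$$
The origin is the only feasible point, and (a)–(c) hold. Every non-zero multiplier has equal positive weights on the two constraints. Every better point violates exactly one of them.

**EXAMPLE 3.** One cannot take $\beta=\gamma$ in Theorem 3.1. Let $X=A=R$, $B=R^2_-$, $f(x)=-x$ and $g(x)=(x,x^2)$. Use the two coordinate functionals, and let $V(x)$ be the set of violated constraints, so that $\gamma=1$. The normalized multipliers are
$$\eta=\nu_1,\qquad \bar y^*=(\nu_1,1-\nu_1),\qquad0\le\nu_1\le1 .$$
Every better point violates both constraints, so (3.3) forces $\eta<1$. On the other hand, $\eta_0=1$ is admissible in (3.5). In particular, the Kuhn–Tucker multiplier of least norm, which is the one singled out in [4], does not have the required support.
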